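# Inverse Passive Learning of Preisach Hysteresis from the Sign of the Error

Claude

*Autonomous unpublished manuscript*

## Abstract

The output of an unknown, time-invariant Preisach hysteresis has to follow an arbitrary sequence of reachable set points. After each step the controller is told only whether the output was too high or too low. For a square-integrable Preisach density, a controller is given whose total absolute error over $T$ steps is $O(\log^{3/2}T)$. No deterministic controller achieves a smaller order in the worst case, even if it measures the output exactly. For a Hölder continuous density of known exponent, the total error over an infinite lifetime is finite. For any finite Preisach measure with uniformly Lipschitz branches, backlash included, it is $O(\log^5T)$. Each wrong sign adds at most a constant.

The method smoothes the controller's own earlier estimates and corrects them by the observed signs. Its error is governed by the increments between plant states, although no increment of the output is ever measured.

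## 1 Introduction

Heiss 1994 [1] studied how a controller can learn the inverse of a plant characteristic during normal operation, from the sign of the error alone. His plant has no memory, and he left the learning of hysteresis as an open problem. This paper treats that problem for the standard model of rate-independent hysteresis, the Preisach operator [2, 3].

Each point of $P=\{(\beta,\alpha):0\le\beta<\alpha\le1\}$ represents a relay. An input $u\in[0,1]$ turns the relay on if $u\ge\alpha$ and off if $u\le\beta$. Starting from $u_0=0$ and $A_0=\emptyset$, the set of relays which are on is

$$A_t=\bigl(A_{t-1}\cup\{\alpha\le u_t\}\bigr)\setminus\{\beta\ge u_t\}.$$

Two classes of plants are considered:

$$y_t=y_-+\int_0^{u_t}h+\int_{A_t}w,\qquad y_-^2+\|h\|_2^2+\|w\|_2^2\le1, \tag{1}$$

$$y_t=y_-+\mu(A_t),\qquad |y_-|+|\mu|(P)\le1. \tag{2}$$

The offset $y_-$, the slope $h$ of the memoryless part, the density $w$ and the signed measure $\mu$ are unknown. The inputs $0$ and $1$ produce outputs $y_-$ and $y_+$ which do not depend on the past.

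The task has the following features:

1. At step $t$ an arbitrary set point $r_t$ with $y_-\le r_t\le y_+$ arrives. No excitation condition holds.
2. The controller applies one input $u_t$, which also changes the memory of the plant.
3. It receives one reading $\varepsilon_t\in\{-1,1\}$, called correct if $\varepsilon_t(y_t-r_t)\ge0$. An unknown number $K$ of the readings are wrong.
4. There are no free test runs. Every step counts in the total error
$$E_T=\sum_{t\le T}|y_t-r_t|.$$

For the plants (1), Theorem 2 gives $E_T\le C(\log^{3/2}T+K)$. Theorem 3 shows that every deterministic controller can be forced to $E_T\ge c\log^{3/2}T$ for large $T$, even with exact measurements. Thus, for this class, **a comparator is as good as a perfect sensor, up to a constant factor in the worst-case error of deterministic controllers.** For the plants (2) with branches of slope at most one, Theorem 4 gives $E_T\le C(\log^5T+K)$.

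Throughout, $T\ge2$, and $c,C$ denote positive absolute constants.

## 2 Project Motivation

Think of a shower with a worn mixing valve. Each user asks for a different temperature, the lever is moved once from wherever it was left, and the only comment is "too hot" or "too cold". A table of lever positions over temperatures cannot succeed, however well it is smoothed, because the right position depends on the earlier users. The same difficulty appears in

* piezoelectric and magnetostrictive positioning,
* solenoid valves and electromagnets,
* gears and linkages with backlash.

Iyer, Tan and Krishnaprasad 2005 [4] invert a known Preisach operator. Tao and Kokotović 1995 [5] adapt a hysteresis model with a few parameters. The closest work is Tan and Baras 2005 [6], who prove asymptotic tracking for a piecewise uniform density and a measured output. To my knowledge, the optimal total error for an unknown density has not been determined for either kind of sensor.

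## 3 Learning States or Learning Increments

Much is known about maps without memory. For a function of one variable with square-integrable derivative and exact measurements, the optimal total prediction error has order $\sqrt{\log T}$ (Long 2000 [7]). Learning from signs is called contextual search, and Mao, Paes Leme and Schneider 2018 [8] treat it for Lipschitz functions. For linear functions on the unit ball of $\mathbb R^d$ the optimal order is $\sqrt d$ (Gupta et al. 2026 [9], Cosson et al. 2026 [10], Sakaue 2026 [11]).

These results can be applied to the plant state. A grid of $n$ input values gives $d\asymp n^2$. For a bounded density the resulting error bound is $O(n+T/n)$, which is at best of order $\sqrt T$. The set of possible states is large, since their boundaries are arbitrary staircases.

However, each state differs from a suitable earlier one by a single triangle. This is the classical wiping-out property [2].

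**Lemma 1** *For each $t\ge1$ there is a time $s=\pi(t)<t$, determined by the inputs, such that*

$$1_{A_t}-1_{A_s}=\operatorname{sign}(u_t-u_s)\,1_\Delta,\qquad \Delta=\{\min(u_s,u_t)\le\beta<\alpha\le\max(u_s,u_t)\}.$$

**Proof:** If $u_t=u_{t-1}$, take $s=t-1$. If $u_t=0<u_{t-1}$, take $s=0$.

Let $u_t>u_{t-1}$. Let $m$ be the last earlier time with $u_m>u_t$, with $m=-1$ if there is none. Let $s\in(m,t)$ be a time of smallest input. All inputs in $(m,t]$ lie in $[u_s,u_t]$. The relays of $\Delta$ are off at $s$ and on at $t$. The others fall into three cases.

* If $\alpha>u_t$ and $\beta\ge u_s$, the relay is off at $s$ and stays off.
* If $\alpha>u_t$ and $\beta<u_s$, it is not switched during $(s,t]$.
* If $\alpha\le u_t$ and $\beta<u_s$, then $u_s>0$, so $m\ge0$. The relay is on at $m$ and stays on.

The case $0<u_t<u_{t-1}$ is the mirror image, and there $m$ always exists. ∎

Define the *parent* $p(t)$ to be the latest $s\in[1,t)$ with $\pi(s)=\pi(t)$, or $\pi(t)$ itself if there is no such $s$. Every time then has at most two children, and every state differs from that of its parent by at most two signed triangles.

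With an exact sensor, subtracting two outputs gives the weight of a triangle. Two signs give no such difference, and errors can accumulate along an arbitrarily long chain of parents. The following sections remove this difficulty at the price of a constant factor.

## 4 The Update-Smoothing Algorithm

Write the output as $\langle\theta,x\rangle$ in a Hilbert space $H$, where $\theta$ is unknown and $x$ describes the state. For (1),

$$H=\mathbb R\oplus L^2[0,1]\oplus L^2(P),\qquad \theta=(y_-,h,w),\qquad x=(1,1_{[0,u]},1_A). \tag{3}$$

The controller stores a vector $g\in H$, initially zero, and a list of *records* $(v_i,b_i,\lambda_i)$. The number $b_i$ is a guess of $\langle\theta,v_i\rangle$, and $\lambda_i>0$ is its *tolerance*. Each record carries a *load* $z_i$, initially zero. It is active until it is retired.

For $x\in H$, let $a=a(x)$ solve the smoothing problem

$$q(x)=\min_{|a_i|\le1}\ \Bigl\|x-\sum_i a_iv_i\Bigr\|^2+\sum_i\lambda_ia_i^2, \tag{4}$$

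with $a_i=0$ for retired records. For a gain $\eta>0$, the estimated output is

$$Y(x)=\sum_i a_i(b_i+\eta\lambda_iz_i)+\eta\Bigl\langle g,\,x-\sum_i a_iv_i\Bigr\rangle. \tag{5}$$

Problem (4) is strongly convex, so $a(x)$ and $Y(x)$ are continuous. Let $x(u)$ be the vector (3) which the input $u$ would produce from the present state. It is continuous in $u$.

Put $\gamma=1/36$. Step $t$ consists of the following operations:

* Read $r_t$.
* Choose and apply the input:
  * If $Y(x(u))=r_t$ has a solution, apply one and take the reading $\varepsilon_t$.
  * If $Y(x(u))<r_t$ for all $u$, apply $u=1$ and set $\varepsilon_t=1$.
  * If $Y(x(u))>r_t$ for all $u$, apply $u=0$ and set $\varepsilon_t=-1$.
* Put $x_t=x(u_t)$, $\hat y_t=Y(x_t)$, $q_t=q(x_t)$ and $a=a(x_t)$.
* Add $\varepsilon_ta_i$ to each $z_i$, and add $\varepsilon_t(x_t-\sum a_iv_i)$ to $g$.
* Retire every record with $|z_i|\ge1$. Its load stays fixed from then on.
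* If $q_t>0$, create the *main record* $(\gamma x_t,\gamma\hat y_t,q_t)$.
* Create the *reserve records* specified in section 6.1 or section 7.

All loads satisfy $|z_i|\le2$. Write $e_t=\langle\theta,x_t\rangle-\hat y_t$. Since $y_-\le r_t\le y_+$, all three cases give, for the plant (1),

$$|y_t-r_t|\le|e_t|,\qquad\text{and}\qquad \varepsilon_te_t=|e_t|\ \text{ unless a wrong reading was used.} \tag{6}$$

A tolerance proportional to the predicted variance goes back to the sign-of-innovations Kalman filter (Ribeiro et al. 2006 [12]). Retiring records is a form of the revocation rule of Gupta et al. [9]. Sakaue [11] used that rule to obtain inequalities which hold for arbitrary signs, as those below do. The new ingredients are the reserve records and their analysis.

## 5 Smoothing with Retired Records

This section holds for arbitrary vectors $x_t$ and arbitrary signs $\varepsilon_t$. Loads and retirements refer to the end of step $T$.

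**Lemma 2** *For every $\theta\in H$,*

$$\sum_t\varepsilon_te_t\le 2\sum_i|\langle\theta,v_i\rangle-b_i|+\frac{\|\theta\|^2}{2\eta}+\frac\eta2\Bigl(\sum_tq_t-\sum_{i\ \rm retired}\lambda_i\Bigr). \tag{7}$$

**Proof:** Consider

$$\Psi=\frac\eta2\Bigl(\|g\|^2+\sum_i\lambda_iz_i^2\Bigr)+\sum_iz_ib_i-\sum_t\varepsilon_t\hat y_t .$$

In the change of $\Psi$ at step $t$, the terms linear in $\varepsilon_t$ cancel by (5), and $\eta q_t/2$ remains. Creating or retiring a record does not change $\Psi$. Since $g=\sum\varepsilon_tx_t-\sum z_iv_i$, it follows that

$$\sum_t\varepsilon_te_t-\sum_iz_i(\langle\theta,v_i\rangle-b_i)=\langle\theta,g\rangle-\frac\eta2\|g\|^2+\frac\eta2\Bigl(\sum_tq_t-\sum_i\lambda_iz_i^2\Bigr).$$

The first two terms on the right sum to at most $\|\theta\|^2/(2\eta)$. Now use $|z_i|\le2$ for all records and $|z_i|\ge1$ for retired ones. ∎

A retirement makes later values of $q_t$ larger, but it also contributes a negative term to (7). These two effects have to be compared.

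For a finite list of pairs $(v_i,\lambda_i)$ define

$$V(x)=\min_a\Bigl\|x-\sum a_iv_i\Bigr\|^2+\sum\lambda_ia_i^2=\langle x,G^{-1}x\rangle,\qquad G=\mathrm{Id}+\sum\frac{v_i\otimes v_i}{\lambda_i},$$

with no restriction on $a$. At a given position in a list, $V$ refers to the preceding pairs. Call $\log(1+V(v_i)/\lambda_i)$ the *information* of pair $i$. The following facts are standard (see [13] for the last one).

* $\sqrt V$ is a norm, and it decreases when pairs are added.
* Appending $(sx,\lambda)$ with $x\ne0$ increases $1/V(x)$ by $s^2/\lambda$.
* The informations of all pairs sum to $\log\det G$.

Let $\bar\lambda\ge\max_t\|x_t\|^2$ be a power of two. The numbers $\bar\lambda,\bar\lambda/2,\bar\lambda/4,\dots$ are called *levels*.

Fix a level $\lambda$. List all reserve records of tolerance at least $\lambda$, retired or not, in order of creation. For the analysis, additional *virtual* pairs may be inserted. For each $t$, mark a position after the reserve records created before step $t$ and in front of those created from step $t$ on, with the marks in time order. The level is *covered at cost $J(\lambda)$* if this can be done so that

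* (a) $V(x_t)\le\lambda/16$ at each mark $t$,
* (b) $V(v_i)\le\gamma^2\lambda_i/16$ at each reserve record $i$,
* (c) the virtual pairs have total information at most $J(\lambda)$.

These conditions ignore retirement.

**Lemma 3** *Let $\lambda_0$ be zero or a level. If every level $\lambda\ge\lambda_0$ is covered at cost $J(\lambda)$, then*

$$\sum_tq_t-\sum_{i\ \rm retired}\lambda_i\le T\lambda_0+\frac6{\gamma^2}\sum_{\lambda\ge\lambda_0}\lambda J(\lambda). \tag{8}$$

**Proof:** Steps with $q_t\le\lambda_0$ contribute at most $T\lambda_0$. If the main record of step $t$ is retired, its tolerance cancels $q_t$. Every other step belongs, for one level $\lambda\ge\lambda_0$, to

$$O_\lambda=\{t:\ \lambda<q_t\le2\lambda,\ \text{the main record of step $t$ is not retired}\}.$$

Form a long list by inserting the main records of $O_\lambda$ at their marks in the covering list. Form a short list by deleting from the long one the virtual pairs and the retired reserve records. Let $B_\lambda$ be the number of these retired records.

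Take $t\in O_\lambda$. Its predecessors in the short list were active at step $t$ and have tolerances at least $\lambda$. If they gave $V(x_t)\le\lambda$, the minimizing coefficients would satisfy $|a_i|\le1$. They would then be admissible in (4), contradicting $q_t>\lambda$. So the information of this main record in the short list is at least

$$\log(1+\gamma^2/2)\ge7\gamma^2/16.$$

In the long list it is at most $\gamma^2/16$, by (a).

Each pair of the short list has at least as much information there as in the long list. On the other hand, the long list has the larger determinant. The information lost by the main records is therefore at most the total information of the deleted pairs. By (b) and (c),

$$\frac{3\gamma^2}8|O_\lambda|\le\frac{\gamma^2}{16}B_\lambda+J(\lambda).$$

Consequently,

$$\sum_\lambda\sum_{t\in O_\lambda}q_t\le\frac13\sum_\lambda\lambda B_\lambda+\frac6{\gamma^2}\sum_\lambda\lambda J(\lambda).$$

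The levels not exceeding $\lambda_i$ sum to at most $2\lambda_i$. Hence the first term on the right is at most $2/3$ of the total tolerance of the retired reserve records. ∎

## 6 Convergence and Stability

Three questions are treated in turn:

1. Can the reserve records be chosen so that only the increments matter? (section 6.1)
2. What error results for a Preisach density? (section 6.2)
3. Could a better sensor reduce it? (section 6.3)

### 6.1 Chains of increments

Let $\|x_t\|\le2$ and $\bar\lambda=4$. Put $x_0=0$ and $\hat y_0=e_0=0$. Suppose that step $t$ has a known parent $p(t)<t$, and that each $s\ge1$ has at most two children. Write $d_t=x_t-x_{p(t)}$. Define

$$\gamma_j=\frac{\gamma}{(j+1)^2},\qquad \tau_j=2^{-20}\gamma_j^4\qquad(j\ge0).$$

Let $V_{\lambda,t}$ denote $V$ for all reserve records of tolerance at least $\lambda$ created before step $t$, retired or not. Let $\nu_t$ be the smallest level $\nu\ge t^{-2}$ such that

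$$V_{\lambda,t}(d_t)\le\tau_j\lambda\qquad\text{for all levels }\lambda=2^j\nu,\ j\ge1. \tag{9}$$

The level $\nu=4$ always qualifies. For every level $\lambda=2^j\nu_t$ with $j\ge0$, step $t$ creates the two reserve records

$$(\gamma_jx_t,\ \gamma_j\hat y_t,\ \lambda),\qquad \bigl(\gamma_jd_t,\ \gamma_j(\hat y_t-\hat y_{p(t)}),\ \lambda\bigr). \tag{10}$$

The Kolmogorov widths of the increments are

$$\delta_n=\inf_{\dim U\le n}\ \max_{t\le T}\ \operatorname{dist}(d_t,U),$$

where $U$ ranges over subspaces of $H$. Put $W^2=\sum_{n=0}^{T-1}\delta_n^2$.

**Theorem 1** *Under these assumptions, for every $\theta$, every $\eta>0$ and every sequence of signs,*

$$\sum_{t\le T}\Bigl(\varepsilon_te_t-\frac12|e_t|\Bigr)\le\frac{\|\theta\|^2}{2\eta}+C\eta\,(1+W^2). \tag{11}$$

**Proof:** a) *Errors of the records.* The records of step $t$ have errors $\gamma e_t$, $\gamma_je_t$ and $\gamma_j(e_t-e_{p(t)})$. Each $e_t$ occurs in at most three increments, and $\sum_j\gamma_j\le2\gamma$. So the first term on the right of (7) is at most

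$$2(\gamma+2\gamma+6\gamma)\sum|e_t|=\tfrac12\sum|e_t|.$$

b) *Covering a level $\lambda$.* The following observation is needed. For $0<s\le1$,

$$\sqrt{V(x)}\le\sqrt\lambda\Bigl(\frac18+2^{-10}s^2\Bigr)\ \Longrightarrow\ \begin{cases}V(x)\le\lambda/16,\\ V(x)\le\lambda/64\ \text{ after appending }(sx,\lambda).\end{cases} \tag{12}$$

The second conclusion follows from $64(1+2^{-7}s^2)^{-2}+s^2\ge64$.

We show by induction that $V(x_t)\le\lambda/64$ after the pairs of step $t$. This is trivial for $t=0$.

Suppose $\nu_t<\lambda$, say $\lambda=2^j\nu_t$. By (9) and the induction hypothesis for the parent, $x_t$ satisfies the premise of (12) with $s=\gamma_j$. This gives (a), and the first record in (10) restores the induction hypothesis. Also $V(d_t)\le\lambda/16$ by (9).

Suppose $\nu_t\ge\lambda$. Then $V(d_t)\le4\nu_t$. This follows from (9) with $j=1$ if $\nu_t<4$, and from $\|d_t\|\le4$ otherwise. Hence $V(x_t)\le9\nu_t$. Insert the virtual pair $(x_t,\lambda/64)$ just before mark $t$. Its information is at most $\log(577\nu_t/\lambda)$. Afterwards $V(x_t)\le\lambda/64$, and the triangle inequality gives $V(d_t)\le\lambda/16$.

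In both cases $V(x_t)$ and $V(d_t)$ are at most $\lambda/16$ at mark $t$, which implies (b). Thus all levels are covered, with

$$\sum_\lambda\lambda J(\lambda)\le\sum_t\sum_{\lambda\le\nu_t}\lambda\log\frac{577\nu_t}\lambda\le C\sum_t\nu_t. \tag{13}$$

c) *The sum of the $\nu_t$.* The steps with $\nu_t<2t^{-2}$ contribute at most $4$. At any other step, $\nu_t/2$ violates (9). So there are $j\ge0$ and a level $\lambda=2^j\nu_t$ with

$$V_{\lambda,t}(d_t)>\tau_{j+1}\lambda .$$

Assign the step to one such class $(\lambda,j)$. Every member of this class creates a record equivalent to the pair $(d_t,\lambda/\gamma_j^2)$. Keeping only the pairs of earlier members can only increase $V$. By Lemma 4 in Appendix A, the class has at most

$$\frac8{\gamma_j^2\tau_{j+1}}\,\Lambda\Bigl(\frac{\tau_{j+1}\lambda}8\Bigr)\quad\text{members, where}\quad \Lambda(s)=\sum_{n<T}\log_+\frac{\delta_n^2}s .$$

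The function $\Lambda$ is nonincreasing, and $\int_0^\infty\Lambda=W^2$. Hence $\sum_\lambda\lambda\Lambda(s\lambda)\le2W^2/s$ for every $s>0$, and

$$\sum_t\nu_t\le4+W^2\sum_{j\ge0}\frac{128\cdot2^{-j}}{\gamma_j^2\tau_{j+1}^2}\le C(1+W^2). \tag{14}$$

The series converges because $1/\gamma_j$ and $1/\tau_j$ grow polynomially. Insert (13) and (14) into (8) with $\lambda_0=0$, and use (7). ∎

**Conclusion:** The bound involves neither the widths of the states nor the length of the chains of parents.

### 6.2 Plants with a density

**Theorem 2** *Use the parents of section 3, the reserve records (10) and $\eta=\log^{-3/2}T$. For every plant (1) and all set points with $y_-\le r_t\le y_+$,*

$$E_T\le C(\log^{3/2}T+K).$$

**Proof:** By Lemma 1, each $d_t$ is a sum of at most two vectors $\pm(0,1_{[b,a]},1_\Delta)$, plus $(1,0,0)$ if $t=1$. Here $1_\Delta$ is the restriction to $P$ of $1_{[b,1]}(\beta)\,1_{[0,a]}(\alpha)$.

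The widths follow from the usual hyperbolic cross estimate [14]. Give the constant Haar function order $0$, and give the Haar functions with support length $2^{1-i}$ order $i$. The order $i$ component of $1_{[0,a]}$ or $1_{[b,1]}$ has squared norm at most $2^{-i}$. Give a product of Haar functions the sum of their orders.

The products of order at most $k$ span a space of dimension at most $(k+1)2^{k+1}$. The squared distance of $1_{[b,1]}\otimes1_{[0,a]}$ from this space is at most

$$\sum_{m>k}(m+1)2^{-m}=(k+3)2^{-k}. \tag{15}$$

Restriction to $P$ does not increase the distance. The first two components of (3) need $1+2^k$ further dimensions and leave a squared distance $O(2^{-k})$. Therefore

$$\delta_n^2\le C\,\frac{\log^2(n+2)}{n+1},\qquad W^2\le C\log^3T .$$

When a wrong reading is used, $|e_t|=|y_t-r_t|\le4$. By (6), the left side of (11) is at least $\frac12E_T-8K$. The right side is at most $C\log^{3/2}T$. ∎

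**Corollary** *Suppose in addition that $h$ and $w$ are Hölder continuous with a known exponent $\sigma\in(0,\frac12]$. Then one controller, independent of $T$, achieves*

$$\sum_{t=1}^\infty|y_t-r_t|\le C'+CK,$$

*where $C'<\infty$ depends only on the plant and on $\sigma$. In particular, $y_t-r_t\to0$ if $K$ is finite.*

**Proof:** Extend $w$ by zero to the unit square. Let $\theta_m$ be the order $m$ component of $\theta$, with the offset counted in order $0$. Averaging over dyadic intervals and squares of side $2^{-k}$ leaves a squared error $O(2^{-2\sigma k}+2^{-k})$. The second term accounts for the diagonal. A product of order $m$ has a factor of order at least $m/2$, so $\|\theta_m\|^2=O(2^{-\sigma m})$.

Replace $H$ by its subspace with the stronger norm $(\sum_m2^{\sigma m/2}\|\theta_m\|^2)^{1/2}$, which is finite for the plant. Let $x(u)$ represent the output functional in this space. It is still continuous and of norm at most $2$. The squared distances in (15) and in the memoryless part gain a factor $2^{-\sigma k/2}$. Hence $W$ is bounded independently of $T$. Apply Theorem 1 with $\eta=1$. ∎

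### 6.3 Exact measurements do not improve the order

**Theorem 3** *Let $T$ be sufficiently large. For every deterministic controller, even one which knows $T$ and observes each $y_t$ exactly, there are a plant (1) with $y_-=0$, $h=0$, $\frac12\le w\le\frac32$, and set points in $[y_-,y_+]$, such that*

$$E_T\ge c\log^{3/2}T .$$

**Proof:** The density will be $w=1+f$, with $f$ supported on $Q=[\frac15,\frac25]\times[\frac35,\frac45]$. Identify $Q$ with the unit square by $\xi=(5\beta-1,5\alpha-3)$. Norms of functions on $Q$ refer to the coordinates $\xi$.

Take $i_0$ and $s_i=c\log i/\sqrt i$ from Lemma 5 in Appendix B. Put $\zeta=c_1\log^{-3/2}T$ and $D_i=\zeta s_i^2/25$. Choose the absolute constant $c_1$ so small that, for all $i\le T$,

$$\sum_{k\le T}\zeta^2s_k^2\le2^{-9},\qquad 10\sqrt i\,\zeta s_i\le\frac14,\qquad D_i\le\frac1{100}.$$

The controller is run against a function $f$ which starts at zero and is changed only in ways that preserve all earlier outputs. Cycle $i$, for $i_0\le i\le T/3$, occupies steps $3i-2$, $3i-1$ and $3i$. We maintain $|f|\le\frac12$ and $\int f=0$, and cycle $i$ increases $\|f\|_2^2$ by at most $\zeta^2s_i^2$. Thus the set $\Omega=\{|f|\le\frac14\}$ always has a complement of measure at most $16\cdot2^{-9}=1/32$.

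Each cycle forces an error of at least $D_i/25$. A cycle is abandoned as soon as this has happened, and all unused steps have set point $0$. Since $w>0$, the output is always nondecreasing in the current input.

a) Request $0$. An input above $\frac15$ gives an error of at least $1/100$. Otherwise all relays with $\beta\ge\frac15$ are now off. Apply Lemma 5 to $\Omega$ and the following $3i$ functionals: the integrals over $A_s\cap Q$ for $1\le s\le3i-2$, the integral over $Q$, and the inner product with $f$. The lemma supplies a coordinate $\alpha_*\in[\frac35,\frac45]$.

b) Request the output which the input $\alpha_*$ would produce. For inputs in $[\frac12,1]$ the output has slope at least $\frac12(\frac12-\frac15)>\frac1{25}$. So we may assume that the controller's input $\alpha'$ satisfies $|\alpha'-\alpha_*|\le D_i$. Use the integral over $A_{3i-1}\cap Q$ as the additional functional in Lemma 5. The lemma supplies $\beta_*\in[\frac15,\frac25]$ and a function $\varphi$.

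c) Request the output which the input $\beta_*$ would produce. For inputs in $[0,\frac12]$ the slope is at least $\frac12(\alpha'-\frac12)>\frac1{25}$. So we may assume that the input $\beta'$ satisfies $|\beta'-\beta_*|\le D_i$. Then

$$A_{3i}\cap Q=Q\cap\{\beta<\beta',\ \alpha\le\alpha'\}.$$

In the original coordinates, this set differs from the corresponding set for $(\beta_*,\alpha_*)$ by an area of at most $2D_i/5$. Replacing $f$ by $f+\zeta s_i\varphi$ therefore raises $y_{3i}$ by at least

$$\frac{\zeta s_i^2}{25}-\frac14\cdot\frac{2D_i}5=\frac9{10}D_i .$$

One of these two functions gives an error of at least $9D_i/20$. Keep that one and report its output.

The change preserves the earlier outputs and $\int f=0$. It is supported on $\Omega$ and bounded by $\frac14$, so $|f|\le\frac12$ is preserved. It is orthogonal to $f$, so $\|f\|_2^2$ grows by at most $\zeta^2s_i^2$.

The final density reproduces the whole run. It satisfies (1) and has $y_+=\frac12$, and all set points lie in $[0,\frac12]$. Finally,

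$$E_T\ge\frac{\zeta}{625}\sum_{i_0\le i\le T/3}s_i^2\ge c\log^{3/2}T .\qquad∎$$

**Conclusion:** For deterministic control of the plants (1), the optimal worst-case total error has order $\log^{3/2}T$, both with correct signs and with exact outputs.

## 7 Plants without a Density

Backlash corresponds to a measure on a line $\alpha-\beta=\text{const}$, so it is not covered by (1). A different choice of reserve records handles every measure.

**Theorem 4** *Consider a plant (2) with inputs restricted to $\{0,\frac1n,\dots,1\}$, where $n\ge2$. Suppose that, from every reachable state, neighbouring input values give outputs which differ by at most $\rho$. There is a deterministic controller, depending only on $n$ and $T$, such that for all set points with $y_-\le r_t\le y_+$,*

$$E_T\le C\bigl(\log^5(nT)+\rho T+K\bigr).$$

*In particular, if from every state the output is a 1-Lipschitz function of the next input, the choice $n=T$ gives $E_T\le C(\log^5T+K)$.*

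**Proof:** a) *The model.* Relays with the same $i=\lfloor n\beta\rfloor$ and $j=\lceil n\alpha\rceil$ switch together. They form a cell $(i,j)$, where $0\le i<j\le n$. Let $H$ be Euclidean space, and let $\theta$ consist of $y_-$ and the masses of the cells. Then $\|\theta\|_2\le\|\theta\|_1\le1$.

For $u=k/n$, let $x(u)$ consist of a one followed by the indicator of the cells which would be on. Interpolate $x(u)$ linearly between these values. Run section 4 with $\eta=1$. Keep the interpolated vector as $x_t$, but round the input down before applying it. Then $|y_t-r_t|\le|e_t|+\rho$. Also $\varepsilon_te_t\ge|e_t|-2\rho$, unless a wrong reading was used, in which case $|e_t|\le2$.

b) *The increments.* Call the set of cells in a product of two integer intervals a *box*. A triangle of Lemma 1 is a box.

If cell $(i,j)$ is on, so is every cell $(i',j')$ with $i'\le i$ and $j'\le j$. This follows by induction on time. The difference $x(\frac{k+1}n)-x(\frac kn)$ is the indicator of the disjoint union of

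$$\{(i,k+1):\ i<k,\ \text{previously off}\}\quad\text{and}\quad\{(k,j):\ j=k+1\text{ or previously on}\}.$$

Both sets are therefore boxes. With the parents of section 3, each $d_t$ is a combination of at most six boxes and the offset coordinate, with coefficients in $[-1,1]$.

Let $R$ run through the boxes with dyadic sides and the offset coordinate. Every box is a disjoint union of $O(\log^2n)$ dyadic boxes, and every cell lies in $O(\log^2n)$ of them. So there is an absolute constant $C_0$ such that, for any $\ell\ge\log_2n$,

$$d_t=\sum_Ra_{t,R}1_R,\qquad \sum_Ra_{t,R}^2\le C_0\ell^2,\qquad \sum_R|\langle\theta,1_R\rangle|\le C_0\ell^2. \tag{16}$$

c) *The reserve records.* Put

$$\ell=\lceil C_1\log(nT)\rceil,\qquad M=2^{10}\gamma^{-2}\sqrt{C_0}\,\ell(2\ell+1),\qquad \bar\lambda=2^\ell,\qquad\lambda_0=2^{-\ell}.$$

For a sufficiently large absolute constant $C_1$, we have $T\lambda_0\le1$ and $M^2n^2\le\gamma^2\bar\lambda/16$. In particular, $\|x_t\|^2\le\bar\lambda$.

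Before the first step, create $32/\gamma^2$ copies of the record $(M1_R,0,\lambda)$ for every $R$ and every level $\lambda\ge\lambda_0$, in decreasing order of $\lambda$. At step $t$ create one reserve record $(\gamma x_t,\gamma\hat y_t,2^k)$. Here $k\in[-\ell,\ell]$ is congruent, modulo $2\ell+1$, to the depth of $t$ in the tree of parents.

d) *Covering a level $\lambda\ge\lambda_0$.* The initial records of tolerance $\bar\lambda$ satisfy (b), since $\|M1_R\|^2\le M^2n^2$. One of tolerance $\lambda'<\bar\lambda$ is preceded by $32/\gamma^2$ copies of tolerance $2\lambda'$. Hence $V(M1_R)\le\gamma^2\lambda'/16$, which is again (b).

After the initial records, (16) gives

$$\sqrt{V(d_t)}\le\frac{\sqrt{\lambda C_0}\,\ell}{M}=\sqrt\lambda\,\frac{2^{-10}\gamma^2}{2\ell+1}.$$

Within $2\ell+1$ generations, every $t\ge1$ has a proper ancestor $s$ which either is $0$ or created a reserve record of tolerance $\lambda$. Assume inductively that $V(x_s)\le\lambda/64$ after each such earlier step. Then $x_t$ satisfies the premise of (12) with scale $\gamma$. This proves (a), proves (b) for the record of step $t$, and continues the induction. No virtual pairs are needed, so $J(\lambda)=0$.

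e) Lemmas 2 and 3, together with (16), now give

$$\sum_t\varepsilon_te_t\le4\gamma\sum_t|e_t|+\frac{64}{\gamma^2}(2\ell+1)MC_0\ell^2+1\le\frac19\sum_t|e_t|+C\ell^5 .$$

The claim follows from part a). ∎

## 8 Realization

An evaluation of (5) requires one convex quadratic program with bounds on the variables. In Theorem 2 it has $O(t\log t)$ variables at step $t$, and the required inner products are lengths of intervals and areas of polygons. In Theorem 4 it has $O(n^2\log(nT)+t)$ variables. The curve $u\mapsto Y(x(u))$ does not depend on $r_t$, so it can be tabulated before the set point arrives.

The equation $Y(x(u))=r_t$ need not be solved exactly. Suppose that its residual and any disturbance of the comparator together amount to at most $\rho_t$. Then (6) becomes $|y_t-r_t|\le|e_t|+\rho_t$ and $\varepsilon_te_t\ge|e_t|-2\rho_t$. The error bounds increase by $O(\sum_t\rho_t)$.

If $T$ is unknown, apply $u=0$ and restart at the times $2^{2^k}$. The polylogarithmic bounds of successive periods grow geometrically, so their order is preserved.

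The constants in the proofs are very large. The theorems determine orders of growth and are not tuning rules.

## 9 Conclusion

A Preisach plant remembers arbitrarily many past reversals. Nevertheless, under the assumptions of Theorem 2 or the Lipschitz case of Theorem 4, it can be controlled along any reachable set points from error signs alone, with polylogarithmic total error. For square-integrable densities the order $\log^{3/2}T$ is optimal among deterministic controllers, and exact measurements do not improve it. The reason is Theorem 1, which applies to any linear measurement problem whose states arise from earlier states by increments of small width.

Several questions remain. For general measures with Lipschitz branches, the optimal exponent of $\log T$ is only located between $3/2$ and $5$. The lower bound has not been proved for randomized controllers. Optimal rates under persistent random noise, under drift, and for rate-dependent hysteresis have not been treated.

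## Appendix A

**Lemma 4** *Let $0<v\le\kappa$. Suppose that $N$ of the increments $d_1,\dots,d_T$ are listed, each with tolerance $\kappa$, and that each satisfies $V(d_t)>v$ at its position. Then $N\le(8\kappa/v)\,\Lambda(v/8)$.*

**Proof:** Let $\sigma_1\ge\dots\ge\sigma_N$ be the eigenvalues of their Gram matrix. The determinant identity gives

$$\frac{Nv}{2\kappa}\le N\log\Bigl(1+\frac v\kappa\Bigr)\le\sum_i\log\Bigl(1+\frac{\sigma_i}\kappa\Bigr).$$

The sum $\sum_{i>n}\sigma_i$ is the least possible sum of squared distances of the listed vectors to a subspace of dimension at most $n$. It is therefore at most $N\delta_n^2$.

Put $s=v/8$ and $\omega_i=\min\{1,(s/\delta_{i-1}^2)^2\}$, with $\omega_i=1$ if $\delta_{i-1}=0$. These weights are nondecreasing. For $0<\chi<1$, the first index with $\omega_i>\chi$, if there is one, satisfies $\delta_{i-1}^2<s/\sqrt\chi$. Hence

$$\sum_i\omega_i\sigma_i=\int_0^1\sum_{\omega_i>\chi}\sigma_i\,d\chi\le2Ns .$$

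Since $\log(1+a)\le\log(1/\omega)+\omega a$ for $a\ge0$ and $0<\omega\le1$, it follows that

$$\frac{Nv}{2\kappa}\le2\Lambda(s)+\frac{Nv}{4\kappa}.\qquad∎$$

## Appendix B

For a function on the unit square write $(I\varphi)(\xi)=\int_{[0,\xi_1]\times[0,\xi_2]}\varphi$.

**Lemma 5** *There are absolute constants $c$ and $i_0$ with the following property. Let $i\ge i_0$, let $\Omega\subset[0,1]^2$ have a complement of measure at most $1/32$, and let $3i$ linear functionals on $L^2([0,1]^2)$ be given. Then there is $\xi_2\in[0,1]$ such that, for every additional linear functional, one can find $\xi_1\in[0,1]$ and a function $\varphi$ which vanishes outside $\Omega$, is annihilated by all $3i+1$ functionals, and satisfies*

$$\|\varphi\|_2\le1,\qquad\|\varphi\|_\infty\le10\sqrt i,\qquad(I\varphi)(\xi)\ge s_i:=\frac{c\log i}{\sqrt i}.$$

**Proof:** The functions

$$\psi_k(\xi)=2\cos\bigl((k_1-\tfrac12)\pi\xi_1\bigr)\cos\bigl((k_2-\tfrac12)\pi\xi_2\bigr),\qquad k_1,k_2\ge1,$$

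form an orthonormal basis. Their images under $I$ are orthogonal, with norms at least $1/(\pi^2k_1k_2)$.

Let $U$ be the span of those with $k_1k_2\le m$. Its dimension is $N=\sum_{k\le m}\lfloor m/k\rfloor\sim m\log m$. Choose the smallest $m$ with $N\ge12i$. For large $i$, we then have $N\le24i$ and $m\le Ci/\log i$. Choose $c$ so that $2s_i\le\sqrt N/(2\pi^2m)$.

For a unit vector $v\in U$ put $\varphi_v=1_\Omega v$. This function satisfies both norm bounds, since $\|v\|_\infty\le2\sqrt N$.

Let $v_1,v_2,\dots$ be an orthonormal basis of a subspace $U'\subset U$ of dimension at least $N/2$. Then

$$\pi^4m^2\|I\varphi_{v_j}\|_2^2\ge\langle\varphi_{v_j},v_j\rangle^2\ge1-2\int_{\Omega^c}v_j^2 .$$

Pointwise, $\sum_jv_j^2\le4N$. So the right sides sum to at least $N/4$, and at some point $\xi$,

$$\sum_j(I\varphi_{v_j})(\xi)^2\ge\frac N{4\pi^4m^2}.$$

Consequently, every such $U'$ contains a unit vector $v$ with

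$$\|I\varphi_v\|_\infty\ge2s_i. \tag{17}$$

Suppose that the assertion fails for each of the midpoints $\xi_2$ of $3i$ equal subintervals of $[0,1]$. For each midpoint choose an additional functional which witnesses the failure. Let $U'$ consist of the $v\in U$ for which $1_\Omega v$ is annihilated by all $6i$ functionals. Then $\dim U'\ge N/2$.

For a unit vector $v\in U'$, the failure applied to $v$ and $-v$ gives $|I\varphi_v|<s_i$ on all $3i$ lines. The function $I\varphi_v$ is $10\sqrt i$-Lipschitz in $\xi_2$, so

$$\|I\varphi_v\|_\infty\le s_i+\frac{10\sqrt i}{6i}<2s_i$$

for large $i$. This contradicts (17). ∎

## References

[1] M. Heiss, Inverse passive learning of an input-output-map through update-spline-smoothing, *IEEE Trans. Automatic Control* 39, 1994.

[2] I. D. Mayergoyz, *Mathematical Models of Hysteresis*, Springer, 1991.

[3] M. Brokate and J. Sprekels, *Hysteresis and Phase Transitions*, Springer, 1996.

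[4] R. V. Iyer, X. Tan and P. S. Krishnaprasad, Approximate inversion of the Preisach hysteresis operator with application to control of smart actuators, *IEEE Trans. Automatic Control* 50, 2005.

[5] G. Tao and P. V. Kokotović, Adaptive control of plants with unknown hystereses, *IEEE Trans. Automatic Control* 40, 1995.

[6] X. Tan and J. S. Baras, Adaptive identification and control of hysteresis in smart materials, *IEEE Trans. Automatic Control* 50, 827–839, 2005.

[7] P. M. Long, Improved bounds about on-line learning of smooth functions of a single variable, *Theoretical Computer Science* 241, 2000.

[8] J. Mao, R. Paes Leme and J. Schneider, Contextual pricing for Lipschitz buyers, *NeurIPS*, 2018.

[9] A. Gupta, G. Guruganesh, H. Lin, V. Mirrokni, R. Paes Leme and D. P. Woodruff, Optimal and efficient online inverse optimization, arXiv:2610.08735, 2026.

[10] R. Cosson, F. Fusco, A. Gupta, S. Leonardi, R. Paes Leme and M. Russo, Contextual search and bilateral trade with a trace-square-root potential, arXiv:2611.09615, 2026.

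[11] S. Sakaue, Minimax-optimal small-loss regret in online convex optimization and applications to contextual search and online inverse optimization, arXiv:2611.27572, 2026.

[12] A. Ribeiro, G. B. Giannakis and S. I. Roumeliotis, SOI-KF: Distributed Kalman filtering with low-cost communications using the sign of innovations, *IEEE Trans. Signal Processing* 54, 2006.

[13] N. Srinivas, A. Krause, S. Kakade and M. Seeger, Gaussian process optimization in the bandit setting: No regret and experimental design, *ICML*, 2010.

[14] D. Dũng, V. Temlyakov and T. Ullrich, *Hyperbolic Cross Approximation*, Birkhäuser, 2018.
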